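# The zeros of the Hermite-like functions generated by the Generalized Gaussian RBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-th derivative of the Gaussian Radial Basis Function has exactly $n$ zeros, all real. We ask what happens for the Generalized Gaussian RBF $e^{-ax^2}e^{e^{-bx^2}-1}$. For all $a,b>0$ its $n$-th derivative has
$$\frac n\pi\log\frac{n}{\log n}+c(a/b)\,n+o(n)$$
real zeros, with an explicit constant $c(a/b)$. The non-real zeros become uniformly distributed with respect to area, with density $bn/(4\pi\log n)$. In particular, every disc contains a zero of every sufficiently high derivative, so this kernel is an elementary example for a problem of Erdős. On the scale $\sqrt{\log n}$ the zeros obey a version of Pólya's shire theorem in which a hyperbola replaces the poles.

## 1. Introduction

Much of the analysis of the Gaussian Radial Basis Function (GRBF) rests on the Hermite polynomials $H_n$, which give its derivatives and its Mercer eigenfunctions. The Generalized Gaussian RBF (GGRBF) of Karimi et al. [K] was studied as a learning kernel by Singh [S], who proposed the following replacement for $H_n$ as a step towards an eigenfunction expansion.

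**Definition 1.1.** For $a>0$ and $b\ge0$, the GGRBF and its Hermite-like functions are
$$\phi(z)=e^{-az^2}e^{e^{-bz^2}-1},\qquad \mathcal H_n(z)=(-1)^n\frac{\phi^{(n)}(z)}{\phi(z)}.$$

If $b=0$, then $\mathcal H_n$ has $n$ zeros and they are real. Our question is: *how many zeros does $\mathcal H_n$ have when $b>0$, and where are they?*

Densities whose $n$-th derivative changes sign exactly $n$ times were characterized by Kwaśnicki and Simon [KS]. Their theorem does not count the sign changes of other densities. Pólya [P] introduced the *final set*, which consists of the points whose every neighbourhood contains zeros of infinitely many derivatives. For a meromorphic function with poles, his shire theorem identifies it with the Voronoi diagram of the poles. Limiting measures were found by Bøgvad and Hägg [BH] for rational functions, and by Hägg and Shapiro [HS] for functions $R_1e^{R_2}$ with $R_1,R_2$ rational. These measures live on curves and points.

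The closest work we know for infinite order is that of Edrei [Ed], who counted the real zeros, on a fixed interval, of the derivatives of $h(z)\exp(-e^z)$. Our count is over the whole line, and all scales between $\sqrt{\log n}$ and $\sqrt n$ contribute to it.

Erdős [Er] asked for an entire function such that every infinite sequence of its derivatives has a dense set of zeros. Hou [Ho] obtains a transcendental example of order two from a random power series, and reports earlier probabilistic solutions by Almeida and Chojecki. So existence is known. We show that the elementary function $\phi$ is an example, and we find the asymptotic number of zeros in every disc.

Section 2 collects notation and classical facts. Section 3 proves the main results, Theorems 3.5, 3.6 and 3.8. Section 4 compares the two kernels, and Section 5 lists open questions.

## 2. Notation & Preliminaries

### 2.1. Asymptotic Notation

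We write $L=\log n$ and $F^*(z)=\overline{F(\bar z)}$. Positive constants $c,C$ may change from line to line and do not depend on $n$. The notation $X\asymp Y$ means $cY\le X\le CY$. Zeros are counted with multiplicity unless stated otherwise. Area measure is $dA$, and $U_x,U_y$ are the derivatives of $U$ in the real and imaginary directions.

### 2.2. Mixture Notation

From now on $b>0$ and $\alpha=a/b$. Replacing $z$ by $z/\sqrt b$, we take $b=1$ in all proofs and auxiliary statements. Then
$$f(z):=e\,\phi(z)=\sum_{l\ge0}\frac{e^{-t_lz^2}}{l!},\qquad t_l=\alpha+l.$$
With $Q_n(u)=(-1)^n(2n/e)^{-n/2}H_n(\sqrt{2n}\,u)e^{-2nu^2}$, we have
$$f^{(n)}(z)=\Big(\frac{2n}e\Big)^{n/2}\sum_{l\ge0}\frac{t_l^{n/2}}{l!}\,Q_n\Big(z\sqrt{t_l/2n}\Big).\tag{1}$$

### 2.3. Preliminaries

On $\mathbf C\setminus\{u\in\mathbf R:|u|\ge1\}$ define, with principal branches,
$$\Phi(u)=-u^2-i\big(\arcsin u+u\sqrt{1-u^2}\big),\qquad \Phi'(u)=-2\big(u+i\sqrt{1-u^2}\big).$$
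Let $P=\operatorname{Re}\Phi$ in the upper half-plane, extended to $\mathbf C$ by continuity and $P(\bar u)=P(u)$. It is locally Lipschitz, and
$$P(u)=-u^2-2\int_1^{\max(u,1)}\sqrt{s^2-1}\,ds\qquad(u\ge0).$$

**Theorem 2.1 (classical).** *The following hold for large $n$.*

1. *$|Q_n|\asymp e^{nP}$ locally uniformly in $\mathbf C\setminus[-1,1]$, and $|Q_n|\le e^{nP+o(n)}$ locally uniformly in $\mathbf C$.*
2. *$Q_n=E_n+E_n^*$, where $E_n$ is entire and $|E_n|\asymp e^{n\operatorname{Re}\Phi}$ in a complex neighbourhood of each compact subset of $(-1,1)$.*
3. *For $0<\rho<1$ and all $u\in\mathbf C$,*
$$|Q_n(u)|\le C_\rho n^{1/4}\rho^{-n/2}\exp\Big(-\frac{2n(\operatorname{Re}u)^2}{1+\rho}+\frac{2n(\operatorname{Im}u)^2}{1-\rho}\Big).$$

Parts 1 and 2 are forms of the Plancherel–Rotach asymptotics [Sz, §8.22], [D]. The upper bound in part 1 extends across $[-1,1]$ because $|H_n(x+iy)|$ increases with $|y|$. In part 2 one takes half of the Fourier integral,
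$$E_n(u)=(-i)^n\sqrt{\frac n{2\pi}}\int_0^\infty e^{n(\log s+(1-s^2)/2-2ius)}\,ds,$$
and applies the saddle point method on $[0,s_0]\cup[s_0,s_0+\infty)$. The saddle is $s_0=\sqrt{1-u^2}-iu$, with value $\log s_0+(s_0^2-1)/2=\Phi(u)$. Part 3 follows by keeping one term of Mehler's formula at the points $z,\bar z$.

The next lemma is immediate from the compactness theorem for subharmonic functions and Hartogs' lemma [Hö, Theorem 4.1.9]. Potential theory is used in a similar way for zeros of derivatives in [BE].

**Lemma 2.2.** *Let $v_n$ be subharmonic and $v$ continuous on a domain, with $v_n\le v+o(1)$ locally uniformly. Suppose that for each $z$ in a dense set there are $z_n\to z$ with $v_n(z_n)\to v(z)$. Then $v_n\to v$ in $L^1_{\rm loc}$.*

## 3. Zero set

### 3.1. Two Lemmas

For $|z|\ll n^{1/4}$, many terms of (1) have comparable size, and they can cancel. The first lemma shows that the sum is nevertheless almost as large as its largest term on a fine net of points. It plays the role of Cauchy's inequality for the maximum term of a power series.

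**Lemma 3.1.** *Let $B$ be a disc, $I$ a compact interval, and $\Psi(w,\tau)$ a real function on $B\times I$ with*
$$\|\Psi\|_{C^3}\le C_0,\qquad \Psi_{\tau\tau}\le-1/C_0,\qquad|\nabla_w\Psi_\tau|\ge1/C_0.$$
*Assume that $U(w)=\max_I\Psi(w,\cdot)$ is always attained at an interior point $\tau(w)$. Let $\tau_l$ be the points in $I$ of an arithmetic progression of step $h$. Let $T_l$ be holomorphic on $B$, with $C_0^{-1}\le|T_l|e^{-n\Psi(\cdot,\tau_l)}\le C_0$. Put $\varepsilon=h+1/(nh)$.*

*There is $K=K(C_0)$ such that, if $\varepsilon\le1/K$, every disc of radius $K\varepsilon$ in $B$ contains a point where*
$$\Big|\sum_lT_l\Big|\ge e^{nU-Kn\varepsilon^2}.$$

*Proof.* We have $|\nabla\tau|=|\nabla_w\Psi_\tau|/|\Psi_{\tau\tau}|\asymp1$. Following the gradient of $\tau$ from the centre of the disc for a length $O(h)$, we reach a point $p$ with $\tau(p)=\tau_k$ for some $k$.

Put $g=\Psi_\tau(\cdot,\tau_k)$ and $\omega=1/(nh)$. Then $g(p)=0$, and concavity in $\tau$ gives
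$$|T_{k+j}/T_k|\le Ce^{jg/\omega}.$$
Let $D$ be a large constant. If $D\omega$ is small, the level curve $g=0$ contains a point $q$ with $|q-p|=D\omega$. On the square with diagonal $[p,q]$, the gradient of $g$ is within $O(D\omega)$ of a fixed vector of length at least $c$ perpendicular to the diagonal. Hence the boundary of the square consists of two paths $\gamma_\pm$ from $p$ to $q$ with
$$\pm g(w)\le-c\operatorname{dist}(w,\{p,q\})\qquad(w\in\gamma_\pm).$$
For $j\ne0$, move the segment $[p,q]$ to $\gamma_{\operatorname{sgn}j}$. This gives
$$\Big|\int_p^q(w-p)(q-w)\frac{T_{k+j}}{T_k}\,dw\Big|\le CD\omega\int_0^\infty se^{-c|j|s/\omega}ds\le\frac{CD\omega^3}{j^2},$$
with $C$ independent of $D$. For $j=0$ the integrand has constant argument, and the integral has modulus $D^3\omega^3/6$.

Fix $D$ so large that this is at least twice the sum of the other bounds. Then $|\sum T_l|\ge|T_k|/2$ at some $w\in[p,q]$. At that point $\tau(w)-\tau_k=O(\omega)$, so $U(w)-\Psi(w,\tau_k)=O(\omega^2)$. Constant factors are absorbed because $n\varepsilon^2\ge4$. ∎

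The second lemma turns such a bound into a count of real zeros. Bounding the variation of an argument by Jensen's formula goes back to Backlund's work on the zeta function.

**Lemma 3.2.** *Let $M\ge1$, and let $G$ be holomorphic in $|s|<8$, with $|G|\le e^M$ and $\max_{|s|\le1}|G|\ge e^{-M}$. If $\lambda/M$ exceeds an absolute constant, then $\operatorname{Re}(e^{-i\lambda s}G(s))$ has $\lambda|J|/\pi+O(M)$ zeros in any interval $J\subset[-1,1]$. The same holds for its simple zeros.*

*Proof.* Choose $|s_0|\le1$ with $|G(s_0)|\ge e^{-M}$. By Jensen's formula, $G$ has $O(M)$ zeros $s_k$ in $|s-s_0|\le5$. Write $G=e^{\gamma}\prod(s-s_k)$ there. The maximum principle on $|s-s_0|\le6$ gives $\operatorname{Re}\gamma\le M$, while $\operatorname{Re}\gamma(s_0)\ge-CM$. By the Borel–Carathéodory inequality, $\operatorname{Re}\gamma$ and $\gamma'$ are $O(M)$ on $[-1,1]$. Therefore
$$\int_{-1}^1\Big(\big|\log|G|\big|+\big|\operatorname{Im}(G'/G)\big|\Big)ds=O(M).\tag{2}$$

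On the real line write $e^{-i\lambda s}G=X+iY$, and put
$$W=XY'-YX'=|G|^2\big(\operatorname{Im}(G'/G)-\lambda\big).$$
This function extends holomorphically as $(G'G^*-G(G^*)')/2i-\lambda GG^*$, which is $O(\lambda e^{2M})$ in $|s|<7$. At a point where the integrand of (2) is $O(M)$, we have $|W|\ge\lambda e^{-CM}$. So $W$ has $O(M)$ zeros in $[-1,1]$, again by Jensen's formula.

These zeros cut $J$ into $O(M)$ open intervals, on each of which $\arg(X+iY)$ has non-zero derivative. On such an interval the zeros of $X$ are simple, and their number is within $1$ of the variation of the argument divided by $\pi$. By (2), the variations add up to $\lambda|J|+O(M)$. A zero of $X$ of order $m$ is a zero of $W$ of order at least $m-1$, so the endpoints contribute $O(M)$. ∎

### 3.2. Local Form of the Derivatives

Choose a scale $R$ with $L\le R^2\le n$, and put
$$h=R^2/n,\qquad\tau_l=ht_l,\qquad\beta=L/R^2,\qquad\varepsilon=R^2/n+R^{-2}.$$
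By (1),
$$S(w):=\Big(\frac{eh}{2n}\Big)^{n/2}f^{(n)}(Rw)=\sum_lS_l(w),\qquad S_l(w)=\frac{\tau_l^{n/2}}{l!}Q_n\big(w\sqrt{\tau_l/2}\big).$$
Stirling's formula gives $l!\asymp e^{V(t_l)}$, where $V(t)=t\log t-t+(\frac12-\alpha)\log t$. Define
$$\Psi(w,\tau)=\tfrac12\log\tau+\operatorname{Re}\Phi\big(w\sqrt{\tau/2}\big)-V(\tau/h)/n,$$
and let $\Psi^0$ be the same expression with $\beta\tau$ in place of $V(\tau/h)/n$. Then
$$\Psi^0-\Psi=\frac{\tau(\log\tau-1-2\log R)}{R^2}+\Big(\frac12-\alpha\Big)\frac{\log(\tau/h)}n.\tag{3}$$
On compact subintervals of $(0,\infty)$, this difference and each of its derivatives are $O(R^{-2}\log R)$. For all $\tau\ge\alpha h$ it is at least $-C(1+\tau)R^{-2}\log R$. So for fixed $\rho$, Theorem 2.1(3) gives, uniformly in $l$, $w$ and $R$,
$$\frac1n\log|S_l(w)|\le\frac12\log\frac{\tau_l}\rho-\tau_l\Big(\beta+\frac{(\operatorname{Re}w)^2}{1+\rho}-\frac{(\operatorname{Im}w)^2}{1-\rho}\Big)+o(1)(1+\tau_l).\tag{4}$$

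To check the hypotheses of Lemma 3.1, put $\zeta=\frac12\big(w+i\sqrt{2/\tau-w^2}\big)$. Direct calculation gives
$$w=\zeta+\frac1{2\tau\zeta},\qquad\Psi^0_\tau=-\operatorname{Re}\zeta^2-\beta,\qquad\Psi^0_y=2\tau\operatorname{Im}\zeta,\tag{5}$$
$$\Psi^0=-\log|w-\zeta|-\tfrac12\log(2e)-\tau(\operatorname{Re}\zeta^2+\beta).\tag{6}$$
The first identity in (5) shows that $\zeta\,\partial_w\zeta\neq0$. Write $w=x+iy$ and $\zeta-w/2=p+iq$. Then $q>0$, $4pq=xy$, and
$$\Psi^0_{\tau\tau}=-\frac1{2\tau^2}\Big(1+\frac{xp+yq}{2(p^2+q^2)}\Big).$$
Consequently, wherever $\Psi^0$ is defined and $\operatorname{Im}w\ge0$,
$$\nabla_w\Psi^0_\tau\ne0,\qquad\Psi^0_{\tau\tau}\le-1/(2\tau^2).\tag{7}$$

**Proposition 3.3.** *There are $r_0,\delta_0,K>0$, depending only on $\alpha$, with the following property. Let $n$ be large, $0\le x_0\le\delta_0\sqrt n$, $R^2=x_0^2+2L$ and $w_0=x_0/R$. On $B=\{|w-w_0|<r_0\}$ there are a holomorphic function $F$ with $S=F+F^*$ and a real function $U$ such that, uniformly in $x_0$:*

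1. *$|F|\le Cne^{nU}$, and every disc of radius $K\varepsilon$ in $B$ contains a point where $|F|\ge e^{nU-Kn\varepsilon^2}$;*
2. *$\|U\|_{C^3}\le C$, $U_y\ge c$, and for real $w\in B$,*
$$U_y(w)=\frac{\sqrt{w^2+4\beta}}{w^2+2\beta}+O(R^{-2}\log R);$$
3. *if $x_0=0$, then $\Delta U(0)\to1$.*

*Proof.* Take $I=[\frac12,\frac32]$ and $T_l=\tau_l^{n/2}E_n(w\sqrt{\tau_l/2})/l!$. Since $w_0^2+2\beta=1$,
$$\Psi^0(w_0,\tau)=\tfrac12(\log\tau-\tau),$$
which has its maximum $-\frac12$ at $\tau=1$. The parameter $w_0$ lies in the compact set $[0,1]$, and $w_0\sqrt{\tau/2}\le\sqrt3/2$. By Theorem 2.1(2), (3) and (7), Lemma 3.1 applies with uniform constants when $r_0,\delta_0$ are small and $n$ is large. Let $U$ be as in that lemma, and set
$$F=\sum_{\tau_l\in I}T_l+\frac12\sum_{\tau_l\notin I}S_l .$$
Then $S=F+F^*$.

Fix $\theta>0$ such that $\frac12(\log\tau-\tau)\le-\frac12-4\theta(1+\tau)$ outside $I$. Take $\rho$ close to $1$, then $r_0$ small, then $n$ large. The right side of (4) is now at most $\frac12(\log\tau_l-\tau_l)+\theta(1+\tau_l)$, and $U\ge-\frac12-\theta$ on $B$. So the second sum in $F$ is $O(e^{nU-2\theta n})$. Part 1 follows after increasing $K$ and decreasing $\delta_0$.

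The implicit function theorem bounds $U$ in $C^3$, and $U_y=\Psi_y(w,\tau(w))$. For real $w$ we have $\tau(w)=(w^2+2\beta)^{-1}+O(R^{-2}\log R)$, so (5) gives the formula in part 2. Its main term at $w_0$ is $\sqrt{2-w_0^2}\ge1$, so $U_y\ge c$ for small $r_0$.

Finally, $\Psi$ is harmonic in $w$, so $\Delta U=|\nabla_w\Psi_\tau|^2/|\Psi_{\tau\tau}|$. When $x_0=0$, both the numerator and the denominator tend to $\frac12$ at $w=0$. ∎

### 3.3. Real Zeros

**Corollary 3.4.** *If $\delta_0$ is small enough, then uniformly for $0\le X\le\delta_0\sqrt n$ the number of zeros of $f^{(n)}$ in $[0,X]$ is*
$$\frac n\pi\Big(\operatorname{arsinh}\frac X{2\sqrt L}+\arctan\frac X{\sqrt{X^2+4L}}\Big)+O\Big(\frac{n\log L}L+X^2\Big).$$
*The same holds for the simple zeros.*

*Proof.* In Proposition 3.3 take a real $w_1$ with $|w_1-w_0|\le r_0/2$. Put $\eta=K\varepsilon$ and
$$G(s)=F(w_1+\eta s)\exp\big(-nU(w_1)-n\eta\,(U_x-iU_y)(w_1)\,s\big).$$
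By Taylor's formula, $G$ satisfies the bounds of Lemma 3.2 with $M=C(n\varepsilon^2+L)$. For real $s$, the function $S(w_1+\eta s)$ is a positive multiple of $\operatorname{Re}(e^{-i\lambda s}G(s))$, where $\lambda=n\eta U_y(w_1)$. The ratio $\lambda/M$ is large, because $\varepsilon$ is small and $n\varepsilon\ge2\sqrt n$. Hence an interval $J\ni w_1$ of length at most $\eta$ contains
$$\frac n\pi\int_JU_y\,dw+O(n\varepsilon^2+L)\tag{8}$$
zeros of $S$.

Add $O(1/\varepsilon)$ such intervals and return to the variable $x=Rw$. Any interval $J\subset[x_0,x_0+r_0R/2]$ then contains
$$\frac n\pi\int_J\frac{\sqrt{x^2+4L}}{x^2+2L}\,dx+O\Big(\frac{n\log R}{R^2}+R^2+L\sqrt n\Big)$$
zeros of $f^{(n)}$. Cover $[0,X]$ by $O(L)$ consecutive intervals of this kind. Along them $\sqrt L+x_0\asymp R$ grows geometrically, so the errors sum to the stated bound. The substitution $x=2\sqrt L\sinh s$ turns the integrand into $(1+\operatorname{sech}2s)\,ds$, which gives the main term. ∎

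We now define the constant in the zero count. The function $A(u)=\log u+P(u)$ increases strictly on $(0,1/\sqrt2]$ and decreases strictly afterwards. So for $r>1$ the equation $A(u)=A(u\sqrt r)$ has exactly one positive solution $u(r)$, and $u(r)<1/\sqrt2<u(r)\sqrt r$. Put
$$\kappa(r)=\frac4\pi\int_{u(r)}^{u(r)\sqrt r}\sqrt{(1-s^2)_+}\,ds,\qquad r_l=\frac{\alpha+l+1}{\alpha+l},$$
$$c(\alpha)=1-\frac{1+\log\alpha}\pi-\sum_{l\ge0}\Big(\frac{\log r_l}\pi-\kappa(r_l)\Big).\tag{9}$$
The function $1-2s\sqrt{(1-s^2)_+}$ is non-negative and has a double zero at $1/\sqrt2$. Hence the terms of the series are positive and $O(l^{-3})$.

**Theorem 3.5.** *For all $a,b>0$, the number $N_n$ of real zeros of $\mathcal H_n$ satisfies*
$$N_n=\frac n\pi\log\frac n{\log n}+c(a/b)\,n+o(n).$$
*The number of sign changes satisfies the same formula.*

*Proof.* Fix a large integer $m$ and put $X=\sqrt{n/t_m}$. By Corollary 3.4 and parity, $[-X,X]$ contains
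$$\frac n\pi\log\frac n{t_mL}+\frac n2+O(n/m)+o(n)\tag{10}$$
zeros, with the $O$-constant independent of $m$.

For the remaining zeros put $z=\sqrt{2n}\,v$ and consider
$$Z(v)=\sum_l\frac{t_l^{n/2}}{l!}Q_n(v\sqrt{t_l}),\qquad v\ge(2t_m)^{-1/2}.$$
The zeros of $H_n$ are smaller than $\sqrt{2n+1}$. So for $v>2/\sqrt\alpha$ all terms have the same sign, and only a compact interval of $v$ matters.

In a complex neighbourhood of this interval, Theorem 2.1(3) shows that the terms with $l\ge l_0$ sum to $O(e^{-Cn})$, where $C$ is as large as we please if $l_0$ is large. Each of the finitely many other terms is at most $e^{nP_l+o(n)}$, where
$$P_l(v)=\tfrac12\log t_l+P(v\sqrt{t_l}).$$
For $v>0$ we have $P_l(v)=A(v\sqrt{t_l})-\log v$. The points $v_l=u(r_l)/\sqrt{t_l}$ satisfy $(2t_{l+1})^{-1/2}<v_l<(2t_l)^{-1/2}$, and $P_{l+1}(v)>P_l(v)$ exactly when $v<v_l$. Thus $P_l$ is the unique largest exponent on $(v_l,v_{l-1})$, where $v_{-1}=\infty$. There are three kinds of points.

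*(i) $v\in(v_l,v_{l-1})$ and $v\sqrt{t_l}>1$.* By Theorem 2.1(1), the $l$-th term dominates near $v$, and $Z$ has no zeros there.

*(ii) $v\in(v_l,v_{l-1})$ and $v\sqrt{t_l}<1$.* On a small disc we have $Z=F+F^*$, with $F$ holomorphic and $F=(1+o(1))\,t_l^{n/2}E_n(v\sqrt{t_l})/l!$. Up to an additive constant, $\log|Fe^{-n\Phi(v\sqrt{t_l})}|$ is a bounded harmonic function. On a smaller real interval it follows that
$$(\arg F)'=-2n\sqrt{t_l}\sqrt{1-t_lv^2}+O(1).$$
So the zeros are simple, with asymptotic density $\frac{2n}\pi\sqrt{1-u^2}\,du$ in the variable $u=v\sqrt{t_l}$.

*(iii) The finitely many other points.* Within distance $\delta$ of such a point choose a non-real $v'$ at which the largest exponent is unique. Then $\frac1n\log|Z(v')|\to\max_lP_l(v')$. On $|v-v'|\le4\delta$, the function $\frac1n\log|Z|$ exceeds this limit by at most $O(\delta)+o(1)$. By Jensen's formula, the $\delta$-neighbourhood of the point contains $O(\delta n)$ zeros. We let $\delta\to0$ after $n\to\infty$.

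On $(v_l,v_{l-1})$ the variable $u$ runs from $u(r_l)$ to $u(r_{l-1})\sqrt{r_{l-1}}$. For $l=0$ the upper limit is $\infty$, and for $l=m$ we start at $1/\sqrt2$. Adding these contributions and using parity, the number of zeros with $|x|>X$ is
$$n\Big(\frac4\pi\int_{1/\sqrt2}^1\sqrt{1-u^2}\,du+\sum_{l<m}\kappa(r_l)\Big)+o(n)=n\Big(\frac12-\frac1\pi+\sum_{l<m}\kappa(r_l)\Big)+o(n).$$
Add (10), use $\log t_m=\log\alpha+\sum_{l<m}\log r_l$, and let $n\to\infty$ and then $m\to\infty$. This proves the formula. Every count above also holds for simple zeros, and hence for sign changes. ∎

### 3.4. Non-real Zeros

**Theorem 3.6.** *Let $a,b>0$. A bounded set $E\subset\mathbf C$ whose boundary has area zero contains*
$$\big(\operatorname{area}(E)+o(1)\big)\frac{bn}{4\pi\log n}$$
*non-real zeros of $\mathcal H_n$. A bounded interval $J\subset\mathbf R$ contains $(|J|+o(1))\frac n\pi\sqrt{b/\log n}$ zeros.*

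*Proof.* Use Proposition 3.3 with $x_0=0$, so that $R^2=2L$ and $\varepsilon\sim R^{-2}$. Adding $O(R)$ instances of (8) shows that $J$ contains
$$\frac n{\pi R}\int_JU_y(x/R)\,dx+O(n/R^3)\tag{11}$$
zeros of $f^{(n)}$, uniformly for $J$ in a bounded set. Since $U_y(x/R)\to\sqrt2$, this proves the second assertion.

Choose a holomorphic quadratic polynomial $\Pi$ with
$$U(w)=\operatorname{Re}\Pi(w)+\tfrac14\Delta U(0)|w|^2+O(|w|^3),$$
and consider the subharmonic functions
$$v_n(z)=\frac{R^2}n\log|S(z/R)|-R^2\operatorname{Re}\Pi(z/R).$$
For $\operatorname{Im}w\ge0$, the bound $U_y\ge c$ gives $|F^*(w)|\le Cne^{nU(w)-cn\operatorname{Im}w}$. Hence $v_n\le|z|^2/4+o(1)$ on bounded subsets of the closed upper half-plane.

Fix $z$ with $\operatorname{Im}z>0$. By Proposition 3.3(1), there is $z_n=z+O(1/R)$ such that $|F|\ge e^{nU-O(n/R^4)}$ at $z_n/R$. At that point $|F^*|\le e^{nU-cn/R}$ is negligible, so $v_n(z_n)\to|z|^2/4$. Lemma 2.2 gives $v_n\to|z|^2/4$ in $L^1_{\rm loc}$ of the open upper half-plane.

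The convergence holds up to the real axis. To see this, let $\chi$ map the unit disc conformally onto $\{|z|<2r,\ \operatorname{Im}z>0\}$. The functions $v_n\circ\chi$ are subharmonic, uniformly bounded above, and convergent in $L^1_{\rm loc}$. Their circular means increase with the radius, so they are uniformly bounded below for radii at least $\frac12$. The integral of $|v_n\circ\chi|$ over $1-\delta<|s|<1$ is therefore $O(\delta)$. By the reflection principle, $\chi'$ is bounded on the preimage of $|z|<r$. So $v_n$ converges in $L^1$ of the half-disc of radius $r$.

Put $\tilde U(x+iy)=U(x+i|y|)$. By symmetry we have shown that
$$\log|S(z/R)|=n\tilde U(z/R)+o(n/R^2)\quad\text{in }L^1_{\rm loc}(\mathbf C).$$
Apply $\frac1{2\pi}\Delta$ and test against $\psi\in C_c^\infty(\mathbf C)$. The normal derivative of $\tilde U$ jumps by $2U_y$ across $\mathbf R$, so
$$\sum_{f^{(n)}(z)=0}\psi(z)=\frac n{2\pi R^2}\int\psi\,dA+\frac n{\pi R}\int_{\mathbf R}\psi(x)U_y(x/R)\,dx+o(n/R^2).$$
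By (11) and integration by parts, the real zeros contribute the second term, up to $O(n/R^3)$. Thus the counting measure of the non-real zeros, multiplied by $4\pi L/n$, converges vaguely to $dA$. ∎

**Corollary 3.7.** *Every open disc contains a zero of $\phi^{(n)}$ for all sufficiently large $n$. Hence the final set of $\phi$ is $\mathbf C$, and $\phi$ has the property asked for by Erdős.*

The two densities in Theorem 3.6 are the values at the origin of a law on a larger scale. Let
$$\mathcal D=\{w:(\operatorname{Im}w)^2-(\operatorname{Re}w)^2<1\},\qquad d(w)=\operatorname{dist}(w,\partial\mathcal D),$$
and let $k(w)>0$ be the curvature of the hyperbola $\partial\mathcal D$ at a point nearest to $w$.

**Theorem 3.8.** *Let $a,b>0$, and let $\mu_n$ give mass $1/n$ to each zero of $w\mapsto\mathcal H_n\big(w\sqrt{(\log n)/b}\big)$. Then, vaguely on $\mathcal D$,*
$$\mu_n\to\frac1{2\pi}\Delta\log\frac1d=\frac{dA}{2\pi d^2(1+kd)}+\frac1\pi\frac{\sqrt{x^2+4}}{x^2+2}\,dx\Big|_{\mathbf R}.$$
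*A compact set disjoint from $\overline{\mathcal D}$ contains none of these zeros when $n$ is large.*

*Proof.* Take $R^2=L$, so that $\beta=1$, and put $v=-\log d-\frac12\log(2e)$. On compact subsets of $\mathcal D$ we have $|e^{-Lw^2}|\le n^{1-c}$, and hence $|f(Rw)|\le e^{o(n)}$. Cauchy's inequality gives $\frac1n\log|S|\le v+o(1)$ locally uniformly in $\mathcal D$.

Let $w\in\mathcal D$ with $\operatorname{Im}w>0$. By (5), $\Psi^0_\tau$ tends to $+\infty$ as $\tau\to0$, and to $-\operatorname{Re}w^2-1<0$ as $\tau\to\infty$. By (7), $\Psi^0(w,\cdot)$ has a unique maximum. At this maximum $\zeta$ lies on the upper branch of $\partial\mathcal D$. Also $w-\zeta$ is a positive multiple of $\bar\zeta$, which is an outward normal to the convex region above that branch. So $|w-\zeta|=d(w)$, and by (6) the maximum equals $v(w)$.

Take a small disc $B$ about $w$. For small fixed $\rho$, the right side of (4) is at most $\frac12\log\tau_l+C-c\tau_l$ on $B$. So we can choose a compact interval $I\subset(0,\infty)$, containing the maximizers in its interior, such that the terms with $\tau_l\notin I$ sum to $O(e^{nv-n})$. By Theorem 2.1(1), (3) and (7), Lemma 3.1 applies with $T_l=S_l$. It gives points $w_n\to w$ with $\frac1n\log|S(w_n)|\to v(w)$.

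By symmetry and Lemma 2.2, $\frac1n\log|S|\to v$ in $L^1_{\rm loc}(\mathcal D)$. Taking Laplacians proves the convergence of $\mu_n$. Off the real axis, $|\nabla d|=1$ and $\Delta d=k/(1+kd)$, which gives the area density. The points of $\partial\mathcal D$ nearest to a real $x$ are $x/2\pm i\sqrt{1+x^2/4}$, which gives the linear density.

Finally, let $z=Rw$, with $w$ in a compact set on which $\operatorname{Re}w^2\le-1-\delta$. Write $f=e^g$ with $g(z)=-\alpha z^2+e^{-z^2}$, and put $N=|e^{-z^2}|\ge n^{1+\delta}$. Then $|g'(z)|\asymp RN$, and $g''=O(R^2N)$ within distance $1/R$ of $z$. Hence
$$g\big(z+ns/g'(z)\big)-g(z)=n\big(s+e_n(s)\big),$$
where $e_n$ is holomorphic and $O(n^{-\delta})$ for $|s|\le2$. By Cauchy's formula, $f^{(n)}(z)$ is a non-zero multiple of
$$\oint e^{n(s+e_n(s))}s^{-n-1}\,ds.$$
The phase $s-\log s+e_n(s)$ has a non-degenerate saddle $s_n\to1$. Laplace's method on $|s|=|s_n|$ shows that the integral is $(1+o(1))\,i\sqrt{2\pi/n}\,e^{n(s_n+e_n(s_n))}s_n^{-n}$, uniformly in $w$. This is not zero. ∎

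## 4. Results Comparison

The table compares the two kernels as $n\to\infty$. The densities refer to fixed bounded sets.

| | GRBF ($b=0$) | GGRBF ($b>0$) |
|---|---|---|
| Number of real zeros | $n$ | $\frac n\pi\log\frac n{\log n}+c(a/b)n+o(n)$ |
| Real zeros per unit length | $\sim\frac1\pi\sqrt{2an}$ | $\sim\frac n\pi\sqrt{b/\log n}$ |
| Non-real zeros per unit area | $0$ | $\sim\frac{bn}{4\pi\log n}$ |
| Final set | $\mathbf R$ | $\mathbf C$ |

These results bear on the programme in [S], which asks whether the $\mathcal H_n$ are orthogonal in the way the Hermite polynomials are. For the weight $\phi$ they are not. With $g=e^{-bx^2}$, integration by parts gives
$$\int_{\mathbf R}\mathcal H_1\mathcal H_3\,\phi\,dx=-\int_{\mathbf R} g^{(4)}\phi\,dx=-\frac1{2\pi}\int_{\mathbf R}\xi^4\,\hat g\,\hat\phi\,d\xi<0,$$
since both Fourier transforms are positive.

Theorem 3.5 gives an obstruction that does not depend on the weight. Since $N_n/n\to\infty$, no reordering, rescaling or multiplication by positive functions turns the $\mathcal H_n$ into a system whose $j$-th member has $j$ sign changes. The Mercer eigenfunctions of the GRBF with Gaussian weight do have this property.

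## 5. Future Directions

**Future Direction 5.1.** Theorem 3.8 describes the zeros on each side of the hyperbola. Their distribution in the transition layer along $\partial\mathcal D$ remains open.

**Future Direction 5.2.** Lemma 3.1 uses the fact that the numbers $t_l$ form an arithmetic progression. Some hypothesis on the mixture is needed, since the $n$-th derivative of $\int_0^\infty e^{-tx^2}e^{-t}dt=1/(1+x^2)$ has only $n$ zeros. Which growth rates of $N_n$ occur among all scale mixtures of Gaussians?
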